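\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{allocation}{Allocation}

\title{Sharing Storage under Economies of Scale:\\ When Does a Stable Cost Allocation Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumers who buy storage together pool their uncertain loads, and they may also pay less per unit of capacity. Stable cost allocations are known when the capital cost is linear, and when storage serves a single peak period. We treat volume discounts and multi-period stochastic operation together. Consumers are risk-neutral price takers with nonnegative loads and common information, and storage is not profitable without load. We construct an allocation that lies in the core for every nondecreasing capital cost with nonincreasing unit cost, provided that one of three conditions holds: the device has no power limits; the day's data are known before dispatch; or the tariff has two levels, with no leakage and leftover energy credited at the off-peak cost. Without these conditions, such a capital cost guarantees a nonempty core if and only if it is convex on the positive capacities. For $N$ consumers, the worst-case subsidy needed for stability is then asymptotically $\sqrt N$ times their total saving.
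\end{abstract}

\begin{IEEEkeywords}
Storage Sharing, Economies of Scale, Cooperative Game Theory, Cost Allocation
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
There are two reasons to buy one large battery instead of many small ones. Loads that peak on different days can use the same capacity, and a larger installation costs less per kWh. The second reason makes the bill harder to divide. Marginal cost pricing no longer recovers the investment, and a group that leaves may buy at a different point of the discount schedule. We ask when the cost can still be divided so that no group wants to leave.

\subsection{Literature Review}
Chakraborty, Baeyens, Poolla, Khargonekar and Varaiya \cite{source} modeled joint investment in storage as a coalitional game. Their model has one off-peak period, one peak period, an ideal device and a linear capital cost. They proved that the core is nonempty and gave a formula for one of its points \cite[Theorems 7 and 8]{source}. That game is a newsvendor game \cite{muller}, and the result has been extended in two directions.

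The first direction enriches the operation of the device. Kiedanski, Orda and Kofman \cite{kiedanski} formulated storage investment with stochastic load as a linear production game \cite{owen}, and also studied discrete battery sizes. Wang, Yu and Wu \cite{wang} extended the sharing market of \cite{kalathil} to single-peaked tariffs. Yu \emph{et al.} \cite{yu} used dual prices for co-investment with time-varying supply. The exact stability guarantees in these works rely on a linear capital cost. A computational approach to cost allocation is taken in \cite{yang}. The effect of installation costs on the stability of communities that share generation is studied in \cite{abada}.

The second direction enriches the cost. Chen and Zhang \cite{chenzhang} proved that newsvendor games with concave ordering cost have nonempty cores. Chen \cite{chen} treated quantity discounts and price-dependent demand. These are the results closest to ours, and both concern one period of demand. We borrow from \cite{chen} the idea of replacing the discount schedule by a linear cost that gives the grand coalition the same value. This works when larger coalitions want larger quantities. For a battery that is refilled many times under uncertainty, that property has to be proved, and it is sometimes false.

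\subsection{Contributions and Paper Organization}
Our model allows any finite horizon, random prices, arbitrarily dependent nonnegative loads, conversion losses, leakage, exports, and power limits proportional to capacity. The capital cost is nondecreasing and its unit cost is nonincreasing. We prove the following.
\begin{itemize}
\item One allocation rule, computed from the data of the grand coalition, is in the core under each of the conditions (H1)--(H3) below (Theorem~\ref{th:main}). They cover devices without power limits, dispatch with foresight, and two-level tariffs without leakage or loss on leftover energy. This contains \cite[Theorems 7 and 8]{source}, and it extends their single-peak version with discounts \cite{chenzhang,chen} to multi-period operation.
\item Without (H1)--(H3), we determine exactly which capital costs guarantee a nonempty core: those that are convex on $(0,\infty)$ (Theorem~\ref{th:class}).
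\item With a discharge limit, uncertain load, a loss on leftover energy and a suitable concave cost, every superadditive simple game arises as a game of savings (Theorem~\ref{th:univ}). This gives the sharp growth rate of the stabilizing subsidy (Theorem~\ref{th:cos}).
\end{itemize}

Section~\ref{sec:prob} describes the model and Section~\ref{sec:back} collects the tools. Section~\ref{sec:main} states the main results. Section~\ref{sec:ben} treats savings and subsidies, Section~\ref{sec:case} works out an example, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Problem Formulation}\label{sec:prob}

\subsection{System Model}
The consumers are $\cN=\{1,\dots,N\}$ and the periods are $t=1,\dots,T$. We call the horizon a day, although it may be longer. The information available in period $t$ is $\cF_t$, where $\cF_1\subseteq\dots\subseteq\cF_T$. It is the same for all coalitions. Capacity is bought before any information arrives. The following data are adapted to this filtration:
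\begin{itemize}
\item integrable loads $x_{it}\ge0$, measured in units of stored energy;
\item bounded prices $e_t\le a_{it}\le b_t$, where $b_t$ is the cost of storing one unit, $a_{it}$ is the bill that consumer $i$ avoids by receiving one stored unit, and $e_t$ is the revenue from exporting or discarding one;
\item charging and discharging limits $r_t^+,r_t^-\in[0,1]$ per unit of capacity.
\end{itemize}
For example, a grid price $\pi_t\ge0$, a charging efficiency $\eta$ and a delivery efficiency $\eta_i$ give $b_t=\pi_t/\eta$ and $a_{it}=\eta_i\pi_t$. A fixed fraction $\rho\in(0,1]$ of the stored energy survives from one period to the next. Energy left at the end is credited at a constant price $\sigma$.

A \emph{policy} for capacity $C$ is an adapted state of charge $s$ with $s_0=0$ and
\begin{equation}
0\le s_t\le C,\qquad -r_t^+C\le\delta_t(s):=\rho s_{t-1}-s_t\le r_t^-C .
\end{equation}
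Here $\delta_t(s)$ is the net withdrawal. A limit equal to $1$ imposes no restriction. The policies form a convex set $\cD(C)=C\,\cD(1)$.

\subsection{Cost of Storage}
A coalition $\cS\subseteq\cN$ gives withdrawn energy to its loads in decreasing order of $a_{it}$ and exports the rest. The marginal value of a withdrawal $z$ is therefore
\begin{equation}\label{eq:marg}
p_t^{\cS}(z)=
\begin{cases}
b_t,& z<0,\\
\min\bigl\{p\ge e_t:\ \sum_{i\in\cS:\,a_{it}>p}x_{it}\le z\bigr\},& z\ge0 .
\end{cases}
\end{equation}
The cost in period $t$ and the least expected operating cost are
\begin{equation}
c_t^{\cS}(\delta)=\sum_{i\in\cS}a_{it}x_{it}-\int_0^{\delta}p_t^{\cS}(z)\,dz,
\qquad
f_{\cS}(C)=\inf_{s\in\cD(C)}\E\Bigl[\sum_t c_t^{\cS}(\delta_t(s))-\sigma s_T\Bigr].
\end{equation}

The amortized capital cost is $K(C)$. We assume throughout that
\begin{equation}\label{eq:K}
K(0)=0,\qquad K\text{ is nondecreasing},\qquad K(C)/C\text{ is nonincreasing on }(0,\infty).
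\end{equation}
This includes nondecreasing concave costs, with or without an installation fee.

Let $\Psi$ be the set of adapted processes $\psi$ with $e_t\le\psi_t\le b_t$. We call them \emph{internal tariffs}. With $\delta^{\pm}=\max\{\pm\delta,0\}$, define
\begin{align}
B_i(\psi)&=\E\sum_t\min\{a_{it},\psi_t\}\,x_{it},\\
h(\psi)&=\sup_{s\in\cD(1)}\E\Bigl[\sum_t\bigl(\psi_t\,\delta_t(s)^+-b_t\,\delta_t(s)^-\bigr)+\sigma s_T\Bigr].
\end{align}
Thus $B_i(\psi)$ is the bill of a consumer who may buy stored energy at the price $\psi$. The number $h(\psi)$ is the profit of a unit battery that sells at that price. Both are nondecreasing in $\psi$. For bills, loads and allocations, a subscript $\cS$ denotes the sum over $i\in\cS$. We also assume throughout that storage is not profitable without load:
\begin{equation}\label{eq:noprofit}
K(C)\ge C\,h(e)\quad\text{for all }C\ge0 .
\end{equation}

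\subsection{Quantifying the Benefit of Cooperation}
The cost of coalition $\cS$, and its saving relative to having no storage, are
\begin{equation}
v(\cS)=\inf_{C\ge0}\{K(C)+f_{\cS}(C)\},\qquad w(\cS)=B_{\cS}(b)-v(\cS).
\end{equation}
Since $f_{\cS}(0)=B_{\cS}(b)$, we have $w(\cS)=\sup_{C\ge0}\{g_{\cS}(C)-K(C)\}\ge0$, where $g_{\cS}(C)=f_{\cS}(0)-f_{\cS}(C)$ is the operating saving.

\section{Background: Coalitional Games and Optimization}\label{sec:back}

\begin{definition}[Core]
A vector $\xi\in\mathbb R^N$ is \emph{stable} if $\xi_{\cS}\le v(\cS)$ for all $\cS\subseteq\cN$. The \emph{core} consists of the stable vectors with $\xi_{\cN}=v(\cN)$.
\end{definition}

\begin{definition}[Cost of Stability \cite{bachrach}]
The least outside subsidy that permits a stable division is
$\mathrm{CoS}=v(\cN)-\max\{\xi_{\cN}:\xi\text{ stable}\}$.
\end{definition}

In terms of the individual savings $z_i=B_i(b)-\xi_i$, stability means $z_{\cS}\ge w(\cS)$ for all $\cS$.

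\begin{theorem}[{\cite[Theorem 3.5]{bachrach}}]\label{th:bach}
If $w\ge0$ and $w(\cS\cup\cS')\ge w(\cS)+w(\cS')$ for all disjoint $\cS,\cS'$, then $\mathrm{CoS}\le(\sqrt N-1)\,w(\cN)$.
\end{theorem}

\begin{theorem}[Sion \cite{sion}]\label{th:sion}
Let $X,Y$ be nonempty convex subsets of topological vector spaces, with $X$ compact. Let $F:X\times Y\to\mathbb R$ be concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$. Then $\inf_y\max_xF=\max_x\inf_yF$.
\end{theorem}

A function $F$ is \emph{submodular} if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$, where $\vee$ and $\wedge$ are the pointwise maximum and minimum.

\begin{theorem}[Topkis \cite{topkis}]\label{th:topkis}
If $F$ is submodular on $\mathbb R^n\times\mathbb R^m$ and $H(x)=\inf_yF(x,y)$ is finite, then $H$ is submodular.
\end{theorem}

\section{Main Results}\label{sec:main}

\subsection{Setting I: Systems That Tolerate Every Discount}

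\subsubsection{Coalitional Game and Its Properties}
We begin with a dual formula, which holds for every system of Section~\ref{sec:prob}.

\begin{theorem}\label{th:dual}
For all $\cS\subseteq\cN$ and $C\ge0$,
\begin{equation}\label{eq:dual}
f_{\cS}(C)=\max_{\psi\in\Psi}\{B_{\cS}(\psi)-C\,h(\psi)\}.
\end{equation}
Moreover, $B_{\cS}(e)\le v(\cS)\le B_{\cS}(b)$, and the game $(\cN,v)$ is subadditive.
\end{theorem}
\paragraph*{Proof} See Appendix~\ref{ap:dual}.

Consider three alternative conditions on the system.
\begin{itemize}
\item[(H1)] \emph{No power limits, apart from complete outages:} $r_t^{\pm}\in\{0,1\}$ for all $t$.
\item[(H2)] \emph{Foresight in dispatch:} $\cF_1=\cF_T$. The data are still unknown when capacity is bought.
\item[(H3)] \emph{Two price levels:} $\rho=1$, $e_t\le\sigma$ for all $t$, and there is a constant $\bar a\ge\sigma$ such that every period is either off-peak, with $b_t=\sigma$, or peak, with $a_{it}=\bar a$ for all $i$. The sequence of peak and off-peak periods may be random.
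\end{itemize}
Condition (H1) leaves the prices and the information unrestricted. Conditions (H2) and (H3) leave the power limits unrestricted. Under each of them, extra capacity is worth at least as much to the grand coalition as to any part of it.

\begin{theorem}\label{th:comp}
Suppose that (H1), (H2) or (H3) holds. Then, for all $\cS\subseteq\cN$ and $0\le C\le C'$,
\begin{equation}\label{eq:comp}
f_{\cS}(C)-f_{\cS}(C')\le f_{\cN}(C)-f_{\cN}(C').
\end{equation}
\end{theorem}
\paragraph*{Proof} See Appendix~\ref{ap:comp}.

\subsubsection{Stable Sharing of Expected Cost}
Among the internal tariffs that recover the total cost, we select one that leaves the least profit to a competing battery.

\begin{allocation}\label{al:1}
Choose
\begin{equation}\label{eq:alloc}
\psi^*\in\arg\min\{h(\psi):\ \psi\in\Psi,\ B_{\cN}(\psi)=v(\cN)\},
\end{equation}
and charge consumer $i$ the amount $\zeta_i=B_i(\psi^*)$.
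\end{allocation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:K} and \eqref{eq:noprofit}. The minimum in \eqref{eq:alloc} is attained, and
\begin{equation}\label{eq:lambda}
h(\psi^*)=\sup_{C>0}\frac{v(\cN)-f_{\cN}(C)}{C}.
\end{equation}
If (H1), (H2) or (H3) holds, or if $K$ is linear, then Allocation~\ref{al:1} is in the core of $(\cN,v)$.
\end{theorem}
\paragraph*{Proof} See Appendix~\ref{ap:main}.

The linear case is the familiar dual price argument \cite{owen,chenzhang}. The proof also shows that relaxing the constraint in \eqref{eq:alloc} to $B_{\cN}(\psi)\ge v(\cN)$ does not change the minimum. Once $v(\cN)$ is known, the rule therefore needs one convex program and a scalar adjustment. No other coalition has to be evaluated.

To recover the model of \cite{source}, take $T=2$, $\rho=r_t^{\pm}=1$, $b_1=e_1=e_2=\sigma=\pi_\ell$ and $a_{i2}=b_2=\pi_h$, with loads $x_i$ in period 2 only. Then $h(\psi)=\E\psi_2-\pi_\ell$, so \eqref{eq:alloc} minimizes $\E\psi_2$ for a given $\E[\psi_2x_{\cN}]$. If $x_{\cN}$ has no atoms, the solution puts the high price on the largest loads:
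\begin{equation}
\zeta_i=\pi_\ell\,\E x_i+(\pi_h-\pi_\ell)\,\E\bigl[x_i\mathbf 1\{x_{\cN}\ge C_0\}\bigr],
\end{equation}
where $C_0\in[0,\infty]$ is set by budget balance. For $K(C)=\pi_sC$ with $0<\pi_s<\pi_h-\pi_\ell$, one can take $C_0$ to be the optimal capacity. This gives Allocation 2 of \cite{source}.

The unit cost condition in \eqref{eq:K} cannot be weakened for continuous nondecreasing costs, by a classical argument \cite{sharkey}. Suppose that $K(c)/c<K(c')/c'$ with $c<c'$. By continuity we may assume $c/c'=k/N$ for integers $k,N$. In the two-period model with $\pi_\ell=0$, give each of $N$ consumers the load $c'/N$. Every coalition of size $k$ has cost at most $K(c)$, so a nonempty core requires $v(\cN)\le K(c)c'/c<K(c')$. But $v(\cN)\to K(c')$ as $\pi_h\to\infty$.

\subsubsection{Sharing of Realized Cost}
Suppose that the grand coalition has an optimal capacity and policy and uses them. At the end of the day, charge consumer $i$ the amount $\sum_t\min\{a_{it},\psi^*_t\}x_{it}$, and divide the remaining surplus or deficit equally. The remainder has mean zero. Hence the accounts balance every day, and consumer $i$ pays $\zeta_i$ in expectation.

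\subsection{Setting II: Power-Limited Operation under Uncertainty}

\subsubsection{Capital Costs That Guarantee Stability}
We now drop (H1)--(H3). The next theorem shows that any fall in the marginal cost of capacity can then empty the core.

\begin{theorem}\label{th:class}
Fix $K$ satisfying \eqref{eq:K}. The core is nonempty for every $N$ and every system satisfying \eqref{eq:noprofit} if and only if $K$ is convex on $(0,\infty)$.
\end{theorem}
\paragraph*{Proof} See Appendix~\ref{ap:class}.

Among concave costs, therefore, only a fixed fee plus a linear term is safe for all systems.

\subsubsection{Games That Can Arise}
The unstable systems are close to the model of \cite{source}. Call a system \emph{elementary} if it has the following form. There are finitely many outcomes, $\cF_1$ is trivial, $\rho=1$, $e_t=0$ and $r_t^+=1$. Period 1 has no load and the price $a_{i1}=b_1=\pi_\ell$. All later periods have the price $a_{it}=b_t=\pi_h$, and $0\le\sigma<\pi_\ell<\pi_h$. Such a system has $h(e)=0$, so it satisfies \eqref{eq:noprofit}. It violates (H3) only because leftover energy is credited at less than $\pi_\ell$.

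\begin{theorem}\label{th:univ}
Let $\cW_1,\dots,\cW_m\subseteq\cN$, $m\ge1$, be nonempty and pairwise intersecting. There are an elementary system and a concave $K$ satisfying \eqref{eq:K} such that
\[
w(\cS)=\begin{cases}1,&\text{if $\cS$ contains some $\cW_k$},\\ 0,&\text{otherwise}.\end{cases}
\]
The ratios $\sigma:\pi_\ell:\pi_h$ may be prescribed arbitrarily, subject to $0\le\sigma<\pi_\ell<\pi_h$.
\end{theorem}
\paragraph*{Proof} See Appendix~\ref{ap:univ}.

In particular, the equality $b_t=\sigma$ in (H3) admits no tolerance. The construction uses loads of very different sizes, so it describes the worst case. Section~\ref{sec:case} gives an empty core with small numbers.

\section{Benefit of Cooperation}\label{sec:ben}

\subsection{Setting I}
Under Allocation~\ref{al:1}, consumer $i$ saves
\[
B_i(b)-\zeta_i=\E\sum_t(a_{it}-\psi_t^*)^+x_{it}
\]
relative to having no storage. By Theorem~\ref{th:main}, the members of any coalition $\cS$ save at least $w(\cS)$ in total, and no subsidy is needed.

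\subsection{Setting II}
Let $v^{\rm P}$ be the game obtained by setting all $r_t^\pm$ to $1$. Let $v^{\rm F}$ be the game obtained by replacing every $\cF_t$ by $\cF_T$. The subsidy never exceeds what the grand coalition would gain from either change.

\begin{theorem}\label{th:cos}
Under \eqref{eq:K} and \eqref{eq:noprofit},
\[
\mathrm{CoS}\le\min\bigl\{v(\cN)-v^{\rm P}(\cN),\ v(\cN)-v^{\rm F}(\cN),\ (\sqrt N-1)\,w(\cN)\bigr\}.
\]
If $N=q^2+q+1$ with $q$ prime, some elementary system with concave $K$ has $w(\cN)=1$ and $\mathrm{CoS}\ge\sqrt N-2$. The supremum of $\mathrm{CoS}/w(\cN)$ over all instances with $N$ consumers and $w(\cN)>0$ is $(1-o(1))\sqrt N$.
\end{theorem}
\paragraph*{Proof} See Appendix~\ref{ap:cos}.

\section{Case Study}\label{sec:case}
Elementary systems limit only discharging. The following example limits only charging. There are three consumers and four periods, with prices $a_{it}=b_t$ equal to $5,6,0,6$. We take $e_t=\sigma=0$, $\rho=1$ and $r_3^+=1/2$, with no other limit. One of two equally likely day types is revealed in period 2. On the first, the only load is one unit for consumer 3 in period 2. On the second, the only loads are two units each for consumers 1 and 2 in period 4. The capital cost is $K(C)=\min\{3C/2,\,3+C\}$. Without storage the bills are $(6,6,3)$.

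Let $X=2|\cS\cap\{1,2\}|$ and $Y=|\cS\cap\{3\}|$. Charging at price 6 never helps. Optimizing the amount $u$ stored in period 1 gives
\begin{align*}
g_{\cS}(C)&=\max_{0\le u\le C}\bigl[-5u+3\min\{u,Y\}+3\min\{X,u+C/2,C\}\bigr]\\
&=3\min\{X,C/2\}+\min\{Y,(X-C/2)^+,C/2\}.
\end{align*}
This is at most $\min\{3C/2+Y,\,C+X\}$, so $w(\cS)\le\max\{Y,X-3\}\le1$. The pairs $\{1,3\}$ and $\{2,3\}$ save 1 with $C=2$, and the pair $\{1,2\}$ saves 1 with $C=8$. The costs of the three pairs add up to $27<2v(\cN)=28$, so the core is empty.

Table~\ref{tab:1} also shows three variants covered by Theorem~\ref{th:main}. Without the charging limit, $g_{\cS}(C)=3\min\{X,C\}$. With foresight,
\[
g_{\cS}(C)=\tfrac12\min\{Y,C\}+\tfrac52\min\{X,C/2\}+\tfrac12\min\{X,C\}.
\]
In that case one can take $\psi^*_2=5$ on the first day type, $\psi_4^*=5.5$ on the second, and $\psi^*=0$ elsewhere. Then $h(\psi^*)=3/2$, which is the value of the ratio in \eqref{eq:lambda} at $C=4$.

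\begin{table}[h]
\caption{Coalition costs and core allocations (consumers 1 and 2 are symmetric)}\label{tab:1}
\centering
\begin{tabular}{lcccccc}
\hline
& $\{1\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\cN$ & Core\\
\hline
Original system & 6 & 3 & 11 & 8 & 14 & empty\\
No charging limit (H1) & 3 & 3 & 6 & 6 & 9 & $(3,3,3)$\\
Foresight (H2) & 5.5 & 3 & 11 & 8 & 13.5 & $(5.5,5.5,2.5)$\\
No discount, $K(C)=3C/2$ & 6 & 3 & 12 & 8 & 14 & $(6,6,2)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
Under any of (H1)--(H3), joint investment in storage remains exactly stable with economies of scale, and one internal tariff gives a stable division of the cost. When power limits meet uncertainty outside these conditions, every capital cost whose marginal cost falls somewhere admits an unstable group. Our results concern expected costs, nonnegative loads and a single sizing variable. They do not cover consumers with surplus generation, or devices whose power and energy ratings are bought separately.

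\appendices

\section{Proof of Theorem~\ref{th:dual}}\label{ap:dual}
For every real $\delta$,
\begin{equation}\label{eq:stage}
c_t^{\cS}(\delta)=\max_{e_t\le p\le b_t}\Bigl\{\sum_{i\in\cS}\min\{a_{it},p\}x_{it}-p\,\delta^++b_t\delta^-\Bigr\},
\end{equation}
and $p=p_t^{\cS}(\delta)$ attains the maximum. This is immediate for $\delta<0$. For $\delta\ge0$, the expression is concave in $p$ with right slope $\sum_{i\in\cS:\,a_{it}>p}x_{it}-\delta$, so $p=p_t^{\cS}(\delta)$ is a maximizer. Its value there is the cost of serving all loads with $a_{it}>p$ and using the rest of $\delta$ at unit value $p$. That cost is $c_t^{\cS}(\delta)$.

The process $p_t^{\cS}(\delta_t(s))$ belongs to $\Psi$. Hence the expected cost of a policy $s$ is $\max_{\psi\in\Psi}F(\psi,s)$, where
\[
F(\psi,s)=B_{\cS}(\psi)-\E\Bigl[\sum_t\bigl(\psi_t\delta_t(s)^+-b_t\delta_t(s)^-\bigr)+\sigma s_T\Bigr].
\]
The set $\Psi$ is bounded, closed and convex in $L^2$, so it is weakly compact. On $\Psi$ the function $B_{\cS}$ is concave, and it is norm continuous by dominated convergence. It is therefore weakly upper semicontinuous. The rest of $F$ is affine and weakly continuous in $\psi$. In $s$, the function $F$ is norm continuous, and it is convex because $\psi_t\le b_t$. Theorem~\ref{th:sion} and $\cD(C)=C\cD(1)$ now give \eqref{eq:dual}.

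Taking $C=0$ gives $v(\cS)\le B_{\cS}(b)$. Taking $\psi=e$ in \eqref{eq:dual} and using \eqref{eq:noprofit} gives $v(\cS)\ge B_{\cS}(e)$. For disjoint $\cS,\cS'$, formula \eqref{eq:dual} gives $f_{\cS\cup\cS'}(C+C')\le f_{\cS}(C)+f_{\cS'}(C')$. Also $K(C+C')\le K(C)+K(C')$ by \eqref{eq:K}. Thus $v$ is subadditive, and $w$ is superadditive. \qed

\section{Proof of Theorem~\ref{th:comp}}\label{ap:comp}

\subsection{Condition (H1)}
By \eqref{eq:marg}, the stage costs have two properties.
\begin{itemize}
\item[(a)] Each $c_t^{\cS}$ is convex. Its slope is at least $-b_t$ everywhere and equals $-b_t$ on $(-\infty,0)$.
\item[(b)] The difference $c_t^{\cN}-c_t^{\cS}$ is nonincreasing.
\end{itemize}
Take any $s\in\cD(C')$ and $s'\in\cD(C)$. We construct $y\in\cD(C)$ and $z\in\cD(C')$ with $y+z=s+s'$ such that, in every period and outcome,
\begin{equation}\label{eq:swap}
c_t^{\cS}(\delta_t(y))+c_t^{\cN}(\delta_t(z))\le c_t^{\cS}(\delta_t(s))+c_t^{\cN}(\delta_t(s')).
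\end{equation}
The total terminal credit is unchanged. Summing over $t$, taking expectations and minimizing over $s,s'$ then gives $f_{\cS}(C)+f_{\cN}(C')\le f_{\cS}(C')+f_{\cN}(C)$, which is \eqref{eq:comp}.

Set $y_0=0$. Given $y_{t-1}$, put
\[
\hat y_t=\rho y_{t-1}-\delta_t(s)=s_t-\rho(s_{t-1}-y_{t-1}),
\]
and let $y_t$ be the point of the interval $[\min\{s_t,s'_t\},\,C]$ nearest to $\hat y_t$. Set $z=s+s'-y$. Both processes are adapted. By induction, $\hat y_t\le s_t$ and
\begin{equation}\label{eq:inv}
\min\{s_t,s'_t\}\le y_t\le\min\{s_t,C\}.
\end{equation}
Consequently $s'_t\le z_t\le\max\{s_t,s_t'\}\le C'$, and both capacity constraints hold.

Let $\Delta=y_t-\hat y_t$, so that
\[
\delta_t(y)=\delta_t(s)-\Delta,\qquad\delta_t(z)=\delta_t(s')+\Delta .
\]
Under (H1), each power limit is either vacuous or a constraint on the sign of $\delta_t$. We check these constraints and \eqref{eq:swap}. Nothing changes if $\Delta=0$.

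\emph{Case $\Delta<0$.} Here $y_t=C$, so $\delta_t(s)<\delta_t(y)=\rho y_{t-1}-C\le0$. In particular, charging is permitted. Since $\delta_t(y)\le0$ and $\delta_t(z)<\delta_t(s')$, no prohibition on discharging is violated. By (a), the cost of $\cS$ changes by exactly $-b_t|\Delta|$, and the cost of $\cN$ changes by at most $b_t|\Delta|$. This proves \eqref{eq:swap}.

\emph{Case $\Delta>0$.} Here $\hat y_t<y_t=\min\{s_t,s'_t\}$. So $\hat y_t<s_t$, which forces $y_{t-1}<s_{t-1}$. Then \eqref{eq:inv} gives $y_{t-1}\ge s'_{t-1}$. Together with $y_t\le s'_t$, this yields
\[
d:=\delta_t(y)\ \ge\ d':=\delta_t(s').
\]
Both new withdrawals lie in $[d',d+\Delta]=[\delta_t(s'),\delta_t(s)]$, so the sign constraints hold. By (b) and then by convexity,
\[
c_t^{\cS}(d)-c_t^{\cS}(d+\Delta)\le c_t^{\cN}(d)-c_t^{\cN}(d+\Delta)\le c_t^{\cN}(d')-c_t^{\cN}(d'+\Delta).
\]
This is \eqref{eq:swap}.

\subsection{Condition (H2)}
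This is a lattice argument of the kind used for substitutes and complements in network flows \cite{gale,topkis}. We first show that $h$ is submodular. Under (H2), $h(\psi)=\E H(\psi)$, where in each outcome $H(\psi)$ is the value of the linear program
\begin{gather*}
\max\ \sum_t(\psi_td_t-b_tu_t)+\sigma s_T\\
\text{subject to}\quad s_0=0,\quad s_t=\rho s_{t-1}+u_t-d_t,\quad s_t\in[0,1],\quad u_t\in[0,r_t^+],\quad d_t\in[0,r_t^-].
\end{gather*}
Indeed, simultaneous charging and discharging gains nothing because $\psi_t\le b_t$. An optimal solution can be selected measurably because there are finitely many bases. Linear programming duality for the balance equations gives
\[
H(\psi)=\min_{\nu\in\mathbb R^T}\Bigl\{\sum_{t}\bigl[r_t^-(\psi_t-\nu_t)^++r_t^+(\nu_t-b_t)^+\bigr]+\sum_{t<T}(\rho\nu_{t+1}-\nu_t)^++(\sigma-\nu_T)^+\Bigr\}.
\]
Each term either depends on one coordinate of $(\psi,\nu)$, or is a convex function of $\alpha\theta-\theta'$ for two coordinates $\theta,\theta'$ and some $\alpha>0$. Such terms are submodular. By Theorem~\ref{th:topkis}, $H$ is submodular, and hence so is $h$.

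Let $\phi$ attain the maximum in \eqref{eq:dual} for $(\cS,C)$, and let $\psi$ attain it for $(\cN,C')$. Each $B_i$ is nondecreasing and satisfies $B_i(\phi\wedge\psi)+B_i(\phi\vee\psi)=B_i(\phi)+B_i(\psi)$. Hence
\[
B_{\cS}(\phi\wedge\psi)+B_{\cN}(\phi\vee\psi)\ge B_{\cS}(\phi)+B_{\cN}(\psi).
\]
Since $h$ is submodular and nondecreasing,
\[
C'h(\phi\wedge\psi)+C\,h(\phi\vee\psi)\le C\,[h(\phi)+h(\psi)]+(C'-C)h(\psi)=C\,h(\phi)+C'h(\psi).
\]
Subtracting and using \eqref{eq:dual} gives $f_{\cS}(C')+f_{\cN}(C)\ge f_{\cS}(C)+f_{\cN}(C')$.

\subsection{Condition (H3)}
We show that the greedy policy, familiar from the two-period model \cite{kalathil}, is optimal in every outcome. Call period $t$ off-peak if $b_t=\sigma$, and peak otherwise. The greedy policy sets $s_t=\min\{C,s_{t-1}+r_t^+C\}$ off-peak and $\delta_t=\min\{s_{t-1},x_{\cS t},r_t^-C\}$ at peak. It is adapted.

Consider any feasible path. Since $\rho=1$, we have $s_T=-\sum_t\delta_t$, and the cost of the path is $\sum_t[c_t^{\cS}(\delta_t)+\sigma\delta_t]$. An off-peak term is at least $c_t^{\cS}(0)$, with equality for $\delta_t\le0$. Because $e_t\le\sigma\le\bar a\le b_t$, a peak term is at least $c_t^{\cS}(0)-(\bar a-\sigma)\min\{\delta_t,x_{\cS t}\}$, with equality for $0\le\delta_t\le x_{\cS t}$. Put
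\[
Q_t=\sum_{\tau\le t,\ \tau\text{ peak}}\min\{\delta_\tau,x_{\cS\tau}\},\qquad R_t=Q_t+s_t .
\]
The cost is at least $\sum_tc_t^{\cS}(0)-(\bar a-\sigma)Q_T$, with equality for the greedy path. Moreover,
\begin{align*}
\text{off-peak:}&\quad Q_t=Q_{t-1},\qquad R_t\le\min\{R_{t-1}+r_t^+C,\ Q_{t-1}+C\},\\
\text{peak:}&\quad R_t\le R_{t-1},\qquad Q_t\le\min\bigl\{R_{t-1},\ Q_{t-1}+\min\{x_{\cS t},r_t^-C\}\bigr\},
\end{align*}
again with equality for the greedy path. All right sides are nondecreasing in $(Q_{t-1},R_{t-1})$. By induction, the greedy path maximizes both $Q_t$ and $R_t$, and so it minimizes the cost.

It follows that replacing every $\cF_t$ by $\cF_T$ changes none of the functions $f_{\cS}$. Inequality \eqref{eq:comp} now follows from the case (H2). \qed

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
\emph{Existence.} As a supremum of continuous affine functions, $h$ is convex and weakly lower semicontinuous. The set $\{\psi\in\Psi:B_{\cN}(\psi)\ge v(\cN)\}$ is weakly compact and contains $b$. So $h$ attains a minimum $\lambda$ on it. Move a minimizer along the segment toward $e$. This does not increase $h$. Since $B_{\cN}$ is continuous and $B_{\cN}(e)\le v(\cN)$, we reach a point where $B_{\cN}=v(\cN)$. Thus \eqref{eq:alloc} has a solution, and $h(\psi^*)=\lambda$.

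Apply Theorem~\ref{th:sion} to the negative of the function in braces below, and then use \eqref{eq:dual}:
\[
\lambda=\min_{\psi\in\Psi}\sup_{\theta>0}\bigl\{h(\psi)+\theta\,[v(\cN)-B_{\cN}(\psi)]\bigr\}
=\sup_{\theta>0}\theta\,\bigl[v(\cN)-f_{\cN}(1/\theta)\bigr].
\]
This is \eqref{eq:lambda}.

\emph{Stability.} We have $\zeta_{\cN}=v(\cN)$ by construction. Fix $\cS$. We must show that $K(C)+f_{\cS}(C)\ge\zeta_{\cS}$ for all $C\ge0$. By \eqref{eq:dual},
\begin{equation}\label{eq:lin}
f_{\cS}(C)\ge\zeta_{\cS}-\lambda C\qquad\text{for all }C\ge0 .
\end{equation}
This settles $C=0$. If $K(C)=\kappa C$, then \eqref{eq:lambda} gives $\lambda\le\kappa$, and \eqref{eq:lin} settles every $C$.

Now assume (H1), (H2) or (H3), and fix $C>0$ and $\epsilon>0$. By \eqref{eq:lambda} and the definition of $v(\cN)$, there is $C_0>0$ with
\begin{equation}\label{eq:C0}
K(C_0)\ge v(\cN)-f_{\cN}(C_0)\ge(\lambda-\epsilon)C_0 .
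\end{equation}
If $C\le C_0$, then \eqref{eq:K} gives $K(C)\ge(\lambda-\epsilon)C$. With \eqref{eq:lin}, this yields $K(C)+f_{\cS}(C)\ge\zeta_{\cS}-\epsilon C$. If $C>C_0$, then Theorem~\ref{th:comp}, the definition of $v(\cN)$, and \eqref{eq:lin}--\eqref{eq:C0} give in turn
\begin{align*}
K(C)+f_{\cS}(C)&\ge f_{\cS}(C_0)+K(C)+f_{\cN}(C)-f_{\cN}(C_0)\\
&\ge f_{\cS}(C_0)+v(\cN)-f_{\cN}(C_0)\\
&\ge\zeta_{\cS}-\epsilon C_0\ \ge\ \zeta_{\cS}-\epsilon C .
\end{align*}
Letting $\epsilon\to0$ completes the proof. \qed

\section{A Family of Elementary Systems}
Theorems~\ref{th:class} and~\ref{th:univ} use the same construction.

\begin{lemma}\label{lem:real}
Let $\Lambda,M>0$. For $k=1,\dots,m$ and $i\in\cN$, let $0\le\lambda_k\le\Lambda$ and $\alpha_{ik}\ge0$. There is an elementary system, with any prescribed ratios $\sigma:\pi_\ell:\pi_h$, such that
\begin{equation}\label{eq:real}
g_{\cS}(C)\le\min\Bigl\{\Lambda C,\ \min_k\Bigl(\sum_{i\in\cS}\alpha_{ik}+\lambda_kC\Bigr)\Bigr\}
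\end{equation}
for all $\cS$ and $C$, with equality when $\cS\ne\emptyset$ and $C\le M$.
\end{lemma}

\paragraph*{Proof}
Scale the prices so that $\min\{\pi_h-\pi_\ell,(\pi_\ell-\sigma)/m\}=\Lambda$. Put $\beta=\pi_\ell-\sigma$ and $P=(\beta+\Lambda)/(\pi_h-\sigma)\le1$. Take $T=m+2$, $r_1^-=r_2^-=1$ and $r_{k+2}^-=\lambda_k/\Lambda$.

The outcome is revealed in period 2. With probability $1-P$ there is no load. Each outcome $k\in\{1,\dots,m\}$ has probability $P/m$. In that outcome, consumer $i$ has load $\alpha_{ik}/\Lambda$ in period 2, load $M$ in period $k+2$, and no other load. Write $D_k=(\sum_{i\in\cS}\alpha_{ik}+\lambda_kC)/\Lambda$.

Any policy stores a deterministic amount $u\in[0,C]$ in period 1. Its saving is the expectation of $\sum_t[c_t^{\cS}(0)-c_t^{\cS}(\delta_t)-\sigma\delta_t]$. The first term is $-\beta u$. Each later term is at most $(\pi_h-\sigma)\min\{\delta_t,x_{\cS t}\}$, with equality for $0\le\delta_t\le x_{\cS t}$. The sum $\sum_{t\ge2}\min\{\delta_t,x_{\cS t}\}$ is at most $0$ when there is no load. In outcome $k$ it is at most $D_k$, and also at most $\sum_{t\ge2}\delta_t\le u$. So the saving is at most
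\[
\Phi(u)=-\beta u+\frac{\beta+\Lambda}{m}\sum_{k}\min\{u,D_k\}.
\]
The slope of $\Phi$ is $\Lambda$ below $\min_kD_k$. Above that point it is at most $\Lambda-(\beta+\Lambda)/m<0$. The maximum on $[0,C]$ is therefore $\Lambda u^*$, where $u^*=\min\{C,\min_kD_k\}$. This proves \eqref{eq:real}.

For equality, store $u^*$. In outcome $k$, withdraw $\min\{u^*,x_{\cS2}\}$ in period 2 and the rest in period $k+2$. The rest is at most $r_{k+2}^-C\le M$. It respects the limit and is absorbed by the load of any nonempty $\cS$. \qed

\section{Proof of Theorem~\ref{th:class}}\label{ap:class}
\emph{Sufficiency.} Let $K$ be convex on $(0,\infty)$. If $w(\cN)=0$, superadditivity gives $w\equiv0$, and $\xi_i=B_i(b)$ is in the core. Otherwise $v(\cN)$ is an infimum over $C>0$. By \eqref{eq:dual} and Theorem~\ref{th:sion}, there is $\psi\in\Psi$ with
\[
v(\cN)=B_{\cN}(\psi)+\kappa,\qquad\kappa=\inf_{C>0}\{K(C)-C\,h(\psi)\}.
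\]
We have $\kappa\ge0$. Indeed, if $K(C)/C<h(\psi)$ for some $C$, then \eqref{eq:K} gives $\kappa=-\infty$, whereas $v(\cN)$ is finite. Treating $C=0$ and $C>0$ separately, \eqref{eq:dual} gives
\[
v(\cS)\ge\min\{B_{\cS}(b),\ B_{\cS}(\psi)+\kappa\}.
\]
Let $z_i=B_i(b)-B_i(\psi)\ge0$, so that $z_{\cN}=w(\cN)+\kappa>\kappa$. Set $\xi_i=B_i(\psi)+\kappa z_i/z_{\cN}$. Then $\xi_{\cN}=v(\cN)$. Also $\xi_{\cS}\le B_{\cS}(\psi)+\kappa$ and $\xi_{\cS}\le B_{\cS}(\psi)+z_{\cS}=B_{\cS}(b)$. So $\xi$ is in the core.

\emph{Necessity.} By \eqref{eq:K}, $K$ is continuous on $(0,\infty)$. Suppose it is not convex there. Choose $0<c_1<\bar c<c_2$ such that $K(\bar c)$ lies strictly above the chord of $K$ over $[c_1,c_2]$. Choose $y$ strictly between the value of the chord at $\bar c$ and $K(\bar c)$. Then $y>0$. Define
\[
\lambda_1=\max_{c_1\le C<\bar c}\frac{y-K(C)}{\bar c-C},\qquad
\lambda_2=\min_{\bar c<C\le c_2}\frac{K(C)-y}{C-\bar c}.
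\]
As $C\to\bar c$ the two ratios tend to $-\infty$ and $+\infty$, so the extrema are attained at points $C_1<\bar c<C_2$. Comparing the ratios at $c_1$ and $c_2$ with the slope of the chord gives $\lambda_1>\lambda_2$. Monotonicity of $K$ gives $\lambda_2>0$. Put $W=\lambda_1\bar c>0$, $\lambda_3=0$, and
\[
\ell_k(C)=W+y+\lambda_k(C-\bar c)\quad(k=1,2),\qquad\ell_3(C)=\ell_2(C_2),\qquad\Lambda=\ell_1(C_1)/C_1 .
\]
All intercepts $\ell_k(0)$ are positive, so $\Lambda>\lambda_1$. By construction, $\ell_k(C_k)=K(C_k)+W$ for $k=1,2$.

Take two disjoint groups $G_1,G_2$ of $n$ consumers each, and let $G_3=G_2$. Apply Lemma~\ref{lem:real} with $m=3$, $M=C_2$ and $\alpha_{ik}=\mathbf 1\{i\in G_k\}\,\ell_k(0)/n$. Then $g_{\cN}(C)\le\min\{\Lambda C,\ell_1(C),\ell_2(C),\ell_3(C)\}$. This minimum never exceeds $K(C)+W$:
\begin{itemize}
\item on $[0,C_1]$, $\Lambda C=(K(C_1)+W)\,C/C_1\le K(C)+W$ by \eqref{eq:K};
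\item on $[C_1,\bar c]$, $\ell_1\le K+W$ by the choice of $\lambda_1$;
\item on $[\bar c,C_2]$, $\ell_2\le K+W$ by the choice of $\lambda_2$;
\item on $[C_2,\infty)$, $\ell_3\le K+W$ by monotonicity.
\end{itemize}
Hence $w(\cN)\le W$.

On the other hand,
\[
\Lambda C_2\ge\ell_1(C_2)>\ell_2(C_2)=\ell_3(C_2),\qquad
\ell_3(C_1)>\ell_2(C_1)>\ell_1(C_1)=\Lambda C_1 .
\]
Removing a member of $G_1$ lowers only the term $\ell_1$ in \eqref{eq:real}, by $\ell_1(0)/n$. For large $n$, the others therefore still save $W$ at capacity $C_2$. Removing a member of $G_2$ lowers only $\ell_2$ and $\ell_3$, by $\ell_2(0)/n$ and $\ell_3(0)/n$. For large $n$, the others still save $W$ at capacity $C_1$. So $w(\cN\setminus\{i\})\ge W$ for every $i$. The savings $z$ of a core allocation would satisfy both $(N-1)z_{\cN}\ge NW$ and $z_{\cN}\le W$, which is impossible. \qed

\section{Proof of Theorem~\ref{th:univ}}\label{ap:univ}
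Let $L=N+1$. Apply Lemma~\ref{lem:real} with $\Lambda=1$, $M=L^{2m}$, $\lambda_k=L^{-k}$ and $\alpha_{ik}=L^k\mathbf 1\{i\in\cW_k\}$. Set $K(0)=0$ and
\[
K(C)=\min_k\bigl\{L^k|\cW_k|-1+L^{-k}C\bigr\}\qquad(C>0).
\]
This function is concave and satisfies \eqref{eq:K}.

Given $C>0$, let $k$ attain this minimum. By \eqref{eq:real},
\[
g_{\cS}(C)-K(C)\le1-L^k|\cW_k\setminus\cS| .
\]
Thus $w(\cS)\le1$ always, and $w(\cS)=0$ if $\cS$ contains no $\cW_k$.

Suppose that $\cS\supseteq\cW_j$, and take $C=L^{2j}$. The $j$th term in \eqref{eq:real} is $L^j(|\cW_j|+1)\le L^{j+1}$. Every other term is at least $L^{j+1}$. For $k>j$ this holds because $\cS$ meets $\cW_k$. For $k<j$ it holds because $\lambda_kC=L^{2j-k}$. Finally, $\Lambda C=L^{2j}\ge L^{j+1}$. Hence $g_{\cS}(C)=L^j(|\cW_j|+1)\ge K(C)+1$, and $w(\cS)=1$. \qed

\section{Proof of Theorem~\ref{th:cos}}\label{ap:cos}
Let $\tilde v$ be $v^{\rm P}$ or $v^{\rm F}$. The modified system has more policies, so $\tilde v\le v$. If it violates \eqref{eq:noprofit}, then \eqref{eq:K} and the bound $f_{\cN}(C)\le B_{\cN}(b)-C\,h(e)$ for that system give $\tilde v(\cN)=-\infty$. The claimed bound is then trivial. Otherwise, Theorem~\ref{th:main} provides a core allocation of $\tilde v$. That allocation is stable for $v$ and collects $\tilde v(\cN)$. This proves the first two bounds. The third follows from Theorems~\ref{th:bach} and~\ref{th:dual}.

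For the lower bound we use the projective plane game of \cite{bachrach}. The plane of order $q$ has $N=q^2+q+1$ points and $N$ pairwise intersecting lines, with $q+1$ lines through each point. Apply Theorem~\ref{th:univ} to these lines. Then $w(\cN)=1$. Summing $z_{\cW_k}\ge1$ over all lines shows that stable savings satisfy $(q+1)z_{\cN}\ge N$. Hence
\[
\mathrm{CoS}\ge\frac{N}{q+1}-1\ge q-1\ge\sqrt N-2 .
\]
For general large $N$, use the largest prime $q$ with $q^2+q+1\le N$, and place the remaining consumers on no line. Their stable savings are nonnegative, so again $\mathrm{CoS}\ge q-1$. By the prime number theorem, $q=(1-o(1))\sqrt N$. \qed

\end{document}
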